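\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Bidding Rings in the Moroccan Public Procurement Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many of the $N$ bids a ring must control to be nearly sure of winning the Moroccan public procurement game, in which players maximize their probability of winning. Let a ring with $k$ bids face $m=N-k$ outsiders. We first show that a single outsider can guarantee a winning probability asymptotic to $1/(2(2N)^{N-3}\ln N)$, and no more. A team of $m\geq2$ outsiders can guarantee exactly the order $\min(1,m^2/k^2)$ if it correlates its bids, and $\min(1,m^{3/2}/k^2)$ if its members randomize independently. Our main result concerns outsiders who compete with each other. In every equilibrium in which they use a common strategy, the ring's winning probability tends to $0$ if $k/\sqrt N\to0$ and to $1$ if $k/\sqrt N\to\infty$. This holds for the exact rule and, uniformly, under small random perturbations of the reference price. We prove that such equilibria exist for every positive size of the perturbation, but not for the exact rule.
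\end{abstract}

\section{Introduction}

Under the Moroccan procurement decree of March 2023 \citep{Decree}, the offers for a contract are compared with the \emph{reference price}
\begin{align}
P=\frac{E+\bar x}{2},
\end{align}
where $E$ is the buyer's estimate and $\bar x$ is the mean of the $N$ offers. The award rule has four parts:
\begin{enumerate}[label=\textit{(\arabic*)},itemsep=0pt]
\item Only offers in an interval $[A,B]$, with $A<E<B$, are admitted.
\item The highest offer not exceeding $P$ wins.
\item If all offers exceed $P$, the lowest one wins.
\item Equal winning offers are separated by a fair draw.
\end{enumerate}

\citet{RianeGame} studies the game in which each bidder maximizes his probability of winning under this rule. He shows that it has no pure equilibrium, and he solves the two-player game together with a version in which the two offers have weights $p$ and $1-p$ in the mean. The weighted version can be read as a contest between two groups of firms, each obliged to submit identical offers. A real group is under no such obligation. It can use some offers to move the reference price secretly, and place the others where it knows the reference price will fall. This leads to our question: \emph{how many offers does a ring need in order to capture the contract?} In a lottery it would need nearly all of them.

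The idea of steering a mean with supporting bids is well known. \citet{Conley} analyze the incentive to do so in Italian average-bid auctions, and they construct tests that detect the groups involved. For the Moroccan rule, the closest work is \citet[Section~4]{RianeBeauty}. There, all members of a coalition but one bid $B$, and the chances of the last one are estimated numerically for $N=10$, against rivals who follow a fitted distribution and do not react to the coalition. The recent sequel \citet{RianeCosts} introduces costs and leaves collusion aside. We know of no earlier determination of the size that a ring needs against strategic rivals.

Let the ring hold $k$ offers, and let $m=N-k$ outsiders hold one each. The answer depends on how the outsiders behave.
\begin{enumerate}[label=(\roman*)]
\item Suppose that each outsider plays for himself. In every equilibrium in which the outsiders use a common strategy,
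\begin{align}\label{eq:main}
1-C\,\frac{\sqrt N}{k}\;\leq\;\PP(\text{the ring wins})\;\leq\;C\Big(\frac{k}{\sqrt N}\Big)^{1/5}.
\end{align}
The critical size of a ring is therefore $\sqrt N$. A vanishing share of the offers takes the contract, even though the outsiders know the ring's strategy and reply optimally.
\item Suppose that $m\geq2$ outsiders try to beat the ring as a team. The probability that they can guarantee is of order $\min(1,m^{3/2}/k^2)$ with independent randomization, and of order $\min(1,m^2/k^2)$ with joint randomization. The critical sizes are then $N^{3/4}$ and $N$.
\item A single outsider can guarantee $(1+o(1))/(2(2N)^{N-3}\ln N)$, and no more. By (ii), a second offer raises this guarantee to the order $N^{-2}$.
\end{enumerate}

One estimate explains the three critical sizes. The ring can move the reference price over a range of order $k/N$. If the sum of the outsiders' offers has standard deviation $\sigma$, the ring can cover the likely reference prices leaving gaps of order $\sigma/(kN)$. Each outsider then hits the right gap with probability of order $\sigma/k^2$. A team can make $\sigma$ of order $m$ or $\sqrt m$. But an extreme offer protects the other outsiders and rarely wins, and we show that competing outsiders supply too few of them. The upper bound in \eqref{eq:main} is the harder half, because nothing is known in advance about the regularity of the equilibrium.

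Existence requires a comment. Even without a ring, \citet{RianeCosts} lists the existence of an equilibrium for $N\geq3$ as open, and we use no existence statement for that game. We prove \eqref{eq:main}, with the same constant, for the exact rule and for the rule in which the reference price receives a small uniform perturbation. We prove existence whenever the perturbation has positive size, however small. Statements (ii) and (iii) concern the exact rule and involve no equilibrium.

Section~\ref{sec:game} defines the game with a ring. Section~\ref{sec:single} treats one outsider, and Section~\ref{sec:team} a team of outsiders. Section~\ref{sec:nash} treats competing outsiders and proves \eqref{eq:main}.

\section{The Moroccan Public Procurement Game with a Ring}\label{sec:game}

We replace an offer $x$ by its normalized discount $(E-x)/(B-A)$, which we call a \emph{bid}. Put
\[
a=\frac{E-A}{B-A},\qquad b=1-a,\qquad I=[-b,a],\qquad r=2N,\qquad \eta_0=\tfrac12\min(a,b).
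\]
Bids lie in $I$, and the reference price becomes the sum of the bids divided by $r$.

\begin{definition}
Let $k,m\geq1$, $N=k+m$ and $0\leq\eta\leq\eta_0$. In the game $\Gamma_\eta(k,m)$, the \emph{ring} chooses $u\in I^k$ and, simultaneously, each \emph{outsider} $i=1,\dots,m$ chooses $Y_i\in I$. Let $\xi$ be uniform on $[-\eta,\eta]$ and independent of the bids, and set
\[
s=\sum_{j=1}^ku_j,\qquad S=\sum_{i=1}^mY_i+\xi,\qquad T=\frac{s+S}{r}.
\]
A bid is \emph{eligible} if it is at least the \emph{threshold} $T$. The \emph{winning value} $W$ is the smallest eligible bid, or the largest bid if none is eligible. One of the bids equal to $W$ is drawn uniformly, and its owner wins. Each of the $m+1$ players maximizes his probability of winning.
\end{definition}

The exact rule is $\eta=0$, and $\Gamma_0(1,N-1)$ is the game of \citet{RianeGame}. A player wins \emph{outright} if he owns all the bids equal to $W$. We write $w$ for the probability that some outsider wins.

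Following \citet{RianeGame}, we use the opponents-only threshold $t$ of outsider~1. It is independent of $Y_1$, and
\begin{align}\label{eq:t}
t=\frac{s+S-Y_1}{r-1}\in\Big[-\frac b2,\frac a2\Big],\qquad T=t+\frac{Y_1-t}{r}.
\end{align}
In particular, $T$ lies between $t$ and $Y_1$, and in the interior of $I$.

For $\eta=0$, let $\rho$ range over the probability measures on $I^k$, and $\boldsymbol\mu$ over those on $I^m$. Define
\[
\underline v(k,m)=\sup_{\boldsymbol\mu}\inf_\rho w,\qquad
\overline v(k,m)=\inf_\rho\sup_{\boldsymbol\mu}w,\qquad
v_{\rm ind}(k,m)=\sup_{\boldsymbol\mu\text{ product}}\inf_\rho w .
\]
Thus $v_{\rm ind}\leq\underline v\leq\overline v$. The quantity $v_{\rm ind}$ is the team-maxmin value of \citet{vSK}.

Throughout, $C$ and $c$ are positive constants that depend only on $a$ and may change from line to line. We write $f\asymp g$ for $cg\leq f\leq Cg$, and $|J|$ for the Lebesgue measure of $J$.

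\section{The Single-Outsider Version}\label{sec:single}

Let $\eta=0$, $m=1$ and $k=N-1$, and put $\Lambda=r^{k-1}/N=2(2N)^{N-3}$. The ring determines $t=s/(r-1)$. Its \emph{offsets} $d_j=u_j-t$ satisfy
\begin{align}\label{eq:offsets}
d_1+\dots+d_k=Nt .
\end{align}
Conversely, numbers $t,d_1,\dots,d_k$ with \eqref{eq:offsets} and $t+d_j\in I$ arise from the bids $u_j=t+d_j$. By \eqref{eq:t}, an outsider's bid $t+z$ with $z>0$ wins outright if no offset lies in $[z/r,z]$. It loses if some offset lies in $[z/r,z)$.

\subsection{The Strategy of the Ring}

The ring uses offsets in geometric progression, at a log-uniform scale. Log-uniform mixing is the device used for two players by \citet{RianeGame}, and earlier for Silverman's game by \citet{Evans}.

\begin{lemma}\label{lem:ladder}
For every $N\geq2$, we have $\overline v(N-1,1)\leq1/(\Lambda\ln N)$.
\end{lemma}

\begin{proof}
Draw $d\in[a/r,a/2]$ with $\ln d$ uniform. Let $d_j=dr^{1-j}$ and define $t$ by \eqref{eq:offsets}. Then $d/N\leq t\leq a/2$, the bids $t+d_j$ lie in $I$, and $\ln t$ is uniform on an interval of length $\ln N$.

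A bid $y<t$ loses, since it is ineligible while the ring's bids are eligible. A bid $t+z$ with $z>d_k$ also loses: as $z\leq a\leq rd_1$, we have $d_j<z\leq rd_j$ for some $j$. Hence $y$ can win only if $1\leq y/t\leq1+d_k/t\leq1+1/\Lambda$. For a fixed $y$, this has probability at most $1/(\Lambda\ln N)$.
\end{proof}

\subsection{The Strategy of the Outsider}

\begin{lemma}\label{lem:lone}
As $N\to\infty$, we have $\underline v(N-1,1)\geq(1-o(1))/(\Lambda\ln N)$.
\end{lemma}

\begin{proof}
For large $N$, the function
\[
f(y)=\frac2a\,r^{k-2}\,\mathbf 1_I(y)+\frac2a\,r^{k-1}\,\mathbf 1_{[-3/N,\,3/N]}(y)+\frac\Lambda y\,\mathbf 1_{[a/(6N^2),\,3/N]}(y)
\]
is supported on $I$ and has integral $\Lambda(\ln N+O(1))$. The outsider bids with density proportional to $f$. Fix the ring's bids, let $d_1\geq\dots\geq d_n>0$ be the positive offsets, and set
\[
F=\bigcup_{l\leq n}[d_l,rd_l],\qquad \Omega=(0,a-t]\setminus F,\qquad \Omega_0=\Omega\cap(0,N^{-3}].
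\]
The bids in $t+\Omega$ win outright. It suffices to prove that $\int_{t+\Omega}f\geq1-o(1)$, uniformly in $u$.

Suppose that $0<z\leq a-t$ and that at most $j$ positive offsets are smaller than $z$. We claim that
\begin{align}\label{eq:log}
|\Omega\cap(0,z]|\geq zr^{-j},\qquad |\Omega_0|\geq zr^{-j}e^{-N^3|\Omega|}.
\end{align}
A subset of $(0,z']$ of measure at most $\ell$ for $dx/x$ has Lebesgue measure at most $z'(1-e^{-\ell})$. For $F\cap(0,z]$ we may take $\ell=j\ln r$. This gives the first inequality, and also the second if $z\leq N^{-3}$. If $z>N^{-3}$, the set $F\cap[N^{-3},z]$ has measure at least $\ln(N^3z)-N^3|\Omega|$ for $dx/x$. For $F\cap(0,N^{-3}]$ we may then take $\ell=j\ln r-\ln(N^3z)+N^3|\Omega|$, and the claim follows.

If $|\Omega|\geq\frac a2r^{2-k}$, the first term of $f$ contributes at least $1$. Assume the contrary, so that $e^{-N^3|\Omega|}=1-o(1)$. Taking $z=a/2$ in \eqref{eq:log} gives $n\geq k-1$, and taking $z=d_l$ gives $d_l\leq r^{2-l}/2$. All offsets lie in $[-1,1]$, so \eqref{eq:offsets} yields $|t|\leq2/N$. Hence $t+\Omega_0\subset[-3/N,3/N]$. Two cases remain.
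\begin{enumerate}
\item If $n=k-1$, then \eqref{eq:log} with $z=a/2$ gives $|\Omega_0|\geq(1-o(1))\frac a2r^{1-k}$. The second term of $f$ contributes at least $1-o(1)$.
\item If $n=k$, let $D=\max_lr^{l-1}d_l$. By \eqref{eq:offsets}, $Nt\leq Dr/(r-1)$. Applying \eqref{eq:log} at a maximizing $d_l$, we get
\[
|\Omega_0|\geq(1-o(1))Dr^{1-k}\geq(1-o(1))\,t/\Lambda .
\]
Moreover $rd_1\geq a/3$, since otherwise $\Omega\supset(a/3,a/2]$. So $t\geq a/(6N^2)$, and $y=(1+o(1))t$ on $t+\Omega_0$. The third term of $f$ contributes at least $1-o(1)$.\qedhere
\end{enumerate}
\end{proof}

The two lemmas give the following result.

\begin{theorem}\label{thm:single}
As $N\to\infty$,
\[
\underline v(N-1,1)\sim\overline v(N-1,1)\sim\frac1{2\,(2N)^{N-3}\ln N}.
\]
\end{theorem}

\begin{remark}
The number $\underline v(N-1,1)$ is also the security level, in mixed strategies, of each player of the original $N$-player game. In pure strategies that level is $0$ \citep[Section~2]{RianeGame}.
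\end{remark}

\section{The Team Version}\label{sec:team}

\subsection{The Strategy of the Ring}

The next lemma holds for every $\eta\in[0,\eta_0]$.

\begin{lemma}\label{lem:comb}
Given $S_0\in\R$ and $\sigma>0$, the ring has a mixed strategy for which
\[
w\leq C\,\frac{m\sigma+1}{k^2}
\]
against every joint law of the outsiders' bids with $\EE(S-S_0)^2\leq\sigma^2$.
\end{lemma}

\begin{proof}
We may assume $k\geq12$. Let $n=\lfloor k/6\rfloor$, $h=2n-1$, and $z_l=l/(n-|l|)$ for the integers $|l|\leq n-1$. The ring first draws its sum $s$ uniformly from
\[
[\,ha-(k-h)b,\ (k-h)a-hb\,],
\]
an interval of length $k-2h\geq k/3$. It places $h$ bids at the points of $I$ nearest to $(s+S_0+\sigma z_l)/r$. Their sum lies in $[-hb,ha]$, so the other $k-h$ bids can be given a common value in $I$ that makes the total equal to $s$.

Let $Z=(S-S_0)/\sigma$ and $g=2\sigma(1+|Z|)^2/n$. We have $z_l-z_{l-1}=(1+|z_l|)(1+|z_{l-1}|)/n$, and the ratio of the two factors is between $1/2$ and $2$. So if $|Z|\leq n-1$, the ring has a bid in $[T,T+g/r]$. Outsider $i$ can then win only if $Y_i$ lies in this interval, that is, if $s\in[rY_i-S-g,\,rY_i-S]$. Since $s$ is independent of the outsiders' bids and of $\xi$, and $\EE g\leq8\sigma/n$,
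\[
w\leq\frac1{(n-1)^2}+\frac{24\,m\sigma}{nk}.\qedhere
\]
\end{proof}

\subsection{The Strategy of the Outsiders}

Half of the team makes the threshold unpredictable, and the other half tries to hit it.

\begin{lemma}\label{lem:team}
For $m\geq2$, we have $v_{\rm ind}(k,m)\geq c\min(1,m^{3/2}/k^2)$ and $\underline v(k,m)\geq c\min(1,m^2/k^2)$.
\end{lemma}

\begin{proof}
Let $h=\lfloor m/2\rfloor$. The outsiders $i>h$ bid uniformly on $I$. For the first bound they do so independently, and we put $\sigma=\sqrt m$. For the second they all submit the same bid, and we put $\sigma=m$. In both cases their sum $X$ has variance at most $\sigma^2/12$ and a density bounded by $C/\sigma$. For a sum of two or more independent uniform variables, the density bound follows from Fourier inversion. Set
\[
y_0=\frac{\EE X}{r-h}\in I,\qquad \lambda=\frac{4(k+\sigma)}{r-1}\leq4,\qquad H=I\cap[y_0-\lambda,y_0+\lambda],
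\]
so that $\lambda/4\leq|H|\leq2\lambda$. The outsiders $i\leq h$ bid uniformly on $H$, independently of each other and of $X$. Fix the ring's bids, and let $\gamma=c_1\min(\sigma/(kr),\lambda/m)$, where $c_1\leq a/4$ is a small constant.

We have $(r-1)(t-y_0)=s+(X-\EE X)+\sum_{i=2}^h(Y_i-y_0)$. With probability at least $11/12$, $|X-\EE X|\leq\sigma$. In that case $|t-y_0|\leq\lambda/2$, and \eqref{eq:t} gives $[t,t+\gamma]\subset H$.

The interval $[t,t+\gamma]$ contains a ring bid with probability at most $Ck\gamma r/\sigma\leq Cc_1$. For $2\leq i\leq h$, it contains $Y_i$ with probability at most $2\gamma/|H|\leq8c_1/m$, because $Y_i-t$ is affine in $Y_i$ with slope at least $1/2$. So if $c_1$ is small, then with probability at least $1/2$ the interval lies in $H$ and contains none of these bids.

Conditionally on this event, $Y_1\in[t,t+\gamma]$ with probability $\gamma/|H|$. Then $t\leq T\leq Y_1$, the ring loses, and $Y_1$ is the unique smallest eligible bid among $Y_1,\dots,Y_h$. The corresponding events for the outsiders $1,\dots,h$ are disjoint, so
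\[
w\geq\frac{h\gamma}{4\lambda}\geq c\min\Big(1,\frac{m\sigma}{k(k+\sigma)}\Big)\geq\frac c2\min\Big(1,\frac{m\sigma}{k^2}\Big).
\]
The last step is clear for $k\geq\sigma$. For $k<\sigma$ it follows from $\sigma\leq m$.
\end{proof}

\begin{theorem}\label{thm:team}
For all $k\geq1$ and $m\geq2$,
\[
v_{\rm ind}(k,m)\asymp\min\Big(1,\frac{m^{3/2}}{k^2}\Big),\qquad
\underline v(k,m)\asymp\overline v(k,m)\asymp\min\Big(1,\frac{m^2}{k^2}\Big).
\]
\end{theorem}

\begin{proof}
The lower bounds are Lemma~\ref{lem:team}. For the upper bounds, apply Lemma~\ref{lem:comb} with $(S_0,\sigma)=(\EE S,\sqrt m)$ for independent bids, and with $(S_0,\sigma)=(0,m)$ in general.
\end{proof}

\begin{remark}
If each side must submit identical bids, we obtain the weighted game of \citet[Section~4]{RianeGame} with $p=m/N$. His formula for its value is asymptotic to $\ln2/\ln(1/p)$ as $p\to0$. When both sides may spread their bids and $m\geq2$, the smaller side gets only the order $p^2$.
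\end{remark}

\section{The Competitive Version}\label{sec:nash}

Each outsider now plays for himself. A mixed Nash equilibrium of $\Gamma_\eta(k,m)$ is called \emph{symmetric} if all outsiders use the same strategy $\mu$.

\subsection{Existence Result for \texorpdfstring{$\eta>0$}{eta>0}}

We approximate by finite games, in the manner of \citet{DM}.

\begin{proposition}\label{prop:exist}
If $0<\eta\leq\eta_0$, then $\Gamma_\eta(k,m)$ has a symmetric equilibrium.
\end{proposition}

\begin{proof}
Restrict the bids to finite grids whose mesh tends to $0$. Each finite game has an equilibrium invariant under permutations of the outsiders \citep[Theorem~2]{Nash}. Along a subsequence the strategies converge weakly, and the payoff of each player $j$ converges to a number $\alpha_j$. These numbers sum to $1$.

Say that $j$ wins \emph{strictly} if he wins outright and no bid equals $T$. This is an open condition on the bids and $\xi$. Approximate a pure strategy of $j$ by grid strategies. The portmanteau theorem shows that, against the limit strategies, it wins strictly with probability at most $\alpha_j$. The same bound follows for mixed strategies of $j$.

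Now fix a pure strategy of $j$ and perturb it as follows. Move his bids at the endpoints of $I$ inward by $\eps$. At an interior value where he has one bid, move it by $\pm\eps$ according to a fair coin. At an interior value where he has several bids, move one up and one down by $\eps$.

Since $\eta>0$, almost surely no bid of the unperturbed profile equals $T$, and eligibility is then unchanged for small $\eps$. An outright win remains a strict win. A tie at an eligible winning value is won by moving down, and a tie at an ineligible one by moving up. As $T$ is interior to $I$, inward is the correct direction at the endpoints. So $j$ wins any such tie strictly, with probability $1/2$ if he had a single interior bid in it, and with probability $1$ otherwise. This is at least his original share.

By Fatou's lemma, every pure strategy of $j$ earns at most $\alpha_j$ against the limit strategies. The payoffs at the limit profile sum to $1$. They therefore equal the $\alpha_j$, and the profile is an equilibrium.
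\end{proof}

\subsection{Properties of Symmetric Equilibria}

From now on we fix $\eta\in[0,\eta_0]$ and a symmetric equilibrium. Let $\pi(y)$ be the payoff of an outsider who bids $y$. Then
\begin{align}\label{eq:dev}
\pi(y)\leq w/m\quad\text{for all }y\in I,\qquad\text{with equality for $\mu$-almost every $y$.}
\end{align}
Consequently, for every Borel set $J$,
\begin{align}\label{eq:law}
\PP(\text{an outsider wins and }W\in J)=w\,\mu(J).
\end{align}
For $0<\alpha<1$, let $q_\alpha=\min\{y:\mu([-b,y])\geq\alpha\}$. We first need a crude lower bound on $w$.

\begin{lemma}\label{lem:crude}
If $N\geq5$, then $w\geq c\,r^{-3k-2}$.
\end{lemma}

\begin{proof}
Let $d_l=\frac a2r^{-3l}$, and divide $I$ into $M=\lceil8r/d_k\rceil$ cells of equal length. Condition on everything except $Y_1$. For some $d\in\{d_0,\dots,d_k\}$, the interval $(t+dr^{-3},t+d]$ contains no ring bid. Choose a cell endpoint $z\in[t+d/4,t+d/2]$. By \eqref{eq:t}, either the bid $z$ would win outright for outsider~1, or some other outsider has a bid $Y_j\in[t+d/(4r),t+d/2]$.

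By \eqref{eq:dev}, the first alternative has probability at most $(M+1)w/m$. In the second, suppose that $Y_1$ falls in the cell of $Y_j$. Then $t+d/(8r^2)\leq T\leq Y_1\leq t+d$, and the ring loses because $r>8$. Finally, the probability that some outsider bids in a cell of $\mu$-mass less than $1/(2mM)$ is at most $1/2$. Hence $1\leq(M+1)w/m+2mMw+1/2$, which gives $w\geq1/(8mM)$.
\end{proof}

\begin{lemma}\label{lem:bulk}
If $m$ is large enough and $w\geq e^{-m^{2/3}}$, then $\PP(q_{0.2}<T\leq q_{0.8})\geq w/10$.
\end{lemma}

\begin{proof}
We first show that every atom of $\mu$ has mass less than $1/10$. Suppose that $\mu(\{y\})\geq1/10$, and let $\alpha$ be the probability that $W=y$ when outsider~1 bids $y$. Except with probability $e^{-cm}$, at least $m/20$ other outsiders bid $y$. So $w/m=\pi(y)\leq20\alpha/m+e^{-cm}$, and $\alpha\geq w/40$.

If $W=y$ and $T<y$, the bid $y-\eps$ is admissible and would win outright for all small $\eps$. If $W=y$ and $T\geq y$, the same is true of $y+\eps$. By \eqref{eq:dev} and Fatou's lemma, $\alpha\leq2w/m$. This is a contradiction for $m>80$.

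It follows that $(q_{0.2},q_{0.5}]$, $(q_{0.5},q_{0.8}]$ and $(q_{0.8},a]$ have masses at least $0.2$, $0.2$ and $0.1$. By \eqref{eq:law}, $W$ lies in the middle interval with probability at least $w/5$. Except with probability $2(0.9)^m$, each of the other two contains a bid. When both events occur, $W$ is not the largest bid, so it is the smallest eligible one, and $q_{0.2}<T\leq W\leq q_{0.8}$.
\end{proof}

For an interval $J$, let $n_J$ be the number of outsiders $i\geq2$ with $Y_i\in J$. The next lemma says that $t$ is seldom in a given interval while that interval holds few bids.

\begin{lemma}\label{lem:piece}
Let $J\subset I$ be an interval that does not contain its right endpoint, and let $L\geq0$. Then
\[
\PP(t\in J,\ n_J\leq L,\ J\text{ contains no ring bid})\leq(L+2)\,w/m .
\]
\end{lemma}

\begin{proof}
Split the event into $\mathcal E_0$, where no $Y_i$ with $i\geq2$ lies in $J\cap(t,\infty)$, and the remainder $\mathcal E_1$. On $\mathcal E_0$, every bid in $J\cap(t,\infty)$ would win outright for outsider~1. Letting $y\uparrow\sup J$ in \eqref{eq:dev} gives $\PP(\mathcal E_0)\leq w/m$.

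If $\mu(J)=0$, then $\PP(\mathcal E_1)=0$. Otherwise, let $\mathcal A$ be the event that an outsider wins, $W\in J$, and at most $L+1$ outsiders bid in $J$. Suppose that $\mathcal E_1$ occurs and $Y_1\in J$. By \eqref{eq:t}, $T\in J$ and some bid in $J$ is eligible, so $\mathcal A$ occurs. By exchangeability of the outsiders and \eqref{eq:law},
\[
\mu(J)\,\PP(\mathcal E_1)\leq\PP(\mathcal A,\ Y_1\in J)\leq\frac{L+1}m\,\PP(\mathcal A)\leq\frac{L+1}m\,w\,\mu(J).\qedhere
\]
\end{proof}

\subsection{The Large-Ring Regime}

\begin{proposition}\label{prop:large}
In every symmetric equilibrium, $w\leq C\sqrt N/k$.
\end{proposition}

\begin{proof}
Let $\sigma^2$ be the variance of $S$, so that $\sigma^2\leq m+1$. The ring plays a best reply, so Lemma~\ref{lem:comb} gives
\begin{align}\label{eq:best}
w\leq C(m\sigma+1)/k^2 .
\end{align}
This settles the case $k\geq m$. We may therefore assume that $\sqrt m\leq k\leq m$, that $m$ is large and that $w\geq1/m$, since the other cases are trivial. By \eqref{eq:best}, it suffices to prove that $\sigma^2\leq Ck^2/m$.

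By Bernstein's inequality, the event $\mathcal G=\{|S-\EE S|\leq x\}$ has probability at least $1-m^{-2}$ for $x=C(\sigma\sqrt{\ln m}+\ln m)$. Put
\[
y_0=\frac{\EE S}r\in I,\qquad\Delta=\frac{k+x+2}r,\qquad y_\pm=y_0\pm\Delta .
\]
On $\mathcal G$, the threshold lies in $(y_-,y_+)$, and it stays there if one outsider changes his bid. We show that the expected number of outsiders' bids outside $[y_-,y_+]$ is bounded.

\emph{Lower tail.} On $\mathcal G\cap\{W<y_-\}$, no bid is eligible and all bids are below $y_-$. Outsider~1 would win outright by bidding $y_-$, which lies between $W$ and $T$. By \eqref{eq:dev} and \eqref{eq:law},
\[
w\,\PP(Y_1<y_-)\leq w/m+m^{-2}\leq2w/m .
\]

\emph{Upper tail.} Since $w/10>m^{-2}$, Lemma~\ref{lem:bulk} gives $q_{0.2}<y_+$. So, except with probability $e^{-cm}$, at least $m/10$ outsiders bid at most $y_+$. On $\mathcal G\cap\{W>y_+\}$, there is no bid in $[T,y_+]$. Each of these outsiders would then win outright by raising his bid to $y_+$, because this does not lower the threshold. Summing \eqref{eq:dev} over the outsiders and using \eqref{eq:law}, we obtain
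\[
w\,\PP(Y_1>y_+)\leq\PP(W>y_+)\leq10w/m+m^{-2}+e^{-cm}\leq12w/m .
\]

Hence $\EE(Y_1-y_0)^2\leq\Delta^2+14/m$, and
\[
\sigma^2\leq m\Delta^2+15\leq C\,\frac{k^2+\sigma^2\ln m+\ln^2m}m+15 .
\]
As $m$ is large and $k^2\geq m$, this yields $\sigma^2\leq Ck^2/m$.
\end{proof}

\subsection{The Small-Ring Regime}

We now bound how precisely the ring can predict the threshold. We use two classical facts about a sum $\Sigma=\sum_{i=1}^ne_ih_i$, where the $e_i$ are independent fair signs and the $h_i$ are positive numbers. Let $J$ be an interval.
\begin{enumerate}[label=(F\arabic*)]
\item If all $h_i\geq\lambda$ and $|J|\leq\lambda$, then $\PP(\Sigma\in J)\leq2^{-n}\binom n{\lfloor n/2\rfloor}\leq n^{-1/2}$ \citep{Erdos}.
\item If all $h_i\leq\lambda$ and $\tau^2=\sum h_i^2$, then $\PP(\Sigma\in J)\leq C(|J|+\lambda)/(\tau+\lambda)$. This is trivial for $\tau\leq\lambda$. Otherwise it follows from the Berry--Esseen theorem \citep[XVI.5]{Feller}, by which the distribution function of $\Sigma/\tau$ is within $C\lambda/\tau$ of the standard normal one.
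\end{enumerate}
The reduction to random signs below is the usual one for concentration functions; see \citet{Rogozin}.

\begin{lemma}\label{lem:forecast}
Let $0<\delta\leq1/5$ with $\delta m\geq10$, and suppose that $\beta=q_{1-\delta}-q_\delta>0$. Put $\theta=(\delta m)^{-1/2}$ and $X=S-Y_1$.
\begin{enumerate}[label=(\alph*)]
\item For every interval $J$, we have $\PP(X\in J)\leq C\theta\,(1+|J|/\beta)$.
\item Let $V$ be an interval of length $r\beta$. There is an atomless measure $\nu$ on $\R$, of total mass at most $Cr\theta$, such that for all $x\in V$ and all intervals $J$,
\[
\PP\Big(\frac{x+X}{r-1}\in J\Big)\leq\nu(J)+C\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\geq2$, write $Y_i=\frac12(Y_i'+Y_i'')+e_ih_i$, where $Y_i',Y_i''$ are independent with law $\mu$, $h_i=\frac12|Y_i'-Y_i''|$, and $e_i$ is an independent fair sign. One of $q_\delta$ and $q_{1-\delta}$ is at distance at least $\beta/2$ from $q_{1/2}$, so $\PP(h_i\geq\beta/4)\geq\delta$. Let $n=\lfloor\delta m/5\rfloor$. By Chebyshev's inequality, at least $2n$ indices have $h_i\geq\beta/4$, except with probability $C\theta^2$. This exception is absorbed in the terms $C\theta$.

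Condition on $\xi$ and on all pairs $(Y_i',Y_i'')$. Choose $2n$ such indices and a number $\lambda\geq\beta/4$ that splits them into $n$ \emph{large} indices with $h_i\geq\lambda$ and $n$ \emph{small} indices with $h_i\leq\lambda$. By (F1) applied to the large indices, every interval of length at most $\lambda$ contains $X$ with conditional probability at most $C\theta$. This proves (a).

By rescaling $\nu$, it suffices to prove (b) for $x+X$ in place of $(x+X)/(r-1)$. Intervals with $|J|\leq\lambda$ have just been treated, so let $|J|>\lambda$. Condition also on the signs of all indices that are not small. Let $\tau^2\geq n\beta^2/16$ be the sum of $h_i^2$ over the small indices. By the Cauchy--Schwarz inequality, all possible values of $x+X$, for all $x\in V$, lie in one interval $H$ of length $r\beta+2\sqrt n\,\tau$. Let $H'$ be the $\lambda$-neighborhood of $H$. If $J$ meets $H$, then $|J\cap H'|\geq\lambda$. So by (F2), the conditional probability of $x+X\in J$ is at most
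\[
C\,\frac{|J\cap H'|}{\tau+\lambda}.
\]
As a function of $J$, this is an atomless measure that does not depend on $x$. Its mass is at most $C(r/\sqrt n+\sqrt n)\leq Cr\theta$. Let $\nu$ be its expectation, with the zero measure used on the exceptional event.
\end{proof}

\begin{proposition}\label{prop:small}
In every symmetric equilibrium, $1-w\leq C(k/\sqrt N)^{1/5}$.
\end{proposition}

\begin{proof}
We may assume that $k/\sqrt N$ is below a small constant. Then $r\leq4m$, the number $\eps=(k/\sqrt m)^{1/5}$ is small, and $m\geq\eps^{-10}$ is large. We must show that $1-w\leq C\eps$. By Lemma~\ref{lem:crude}, $w\geq e^{-m^{2/3}}$, so Lemma~\ref{lem:bulk} applies. Put
\[
\delta=\eps^2,\qquad\theta=\frac1{\eps\sqrt m},\qquad\beta=q_{1-\delta}-q_\delta,\qquad\gamma=\frac\beta r,\qquad K=[q_{2\delta},q_{1-\delta}].
\]
Note that $k\theta=\eps^4$ and $\mu(I\setminus K)\leq3\delta$, and that $\beta>0$ by Lemma~\ref{lem:bulk}.

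\medskip\noindent\textbf{Step 1: localizing the ring's sum.}
By Lemma~\ref{lem:bulk}, $s+S\in[rq_\delta,rq_{1-\delta}]$ with probability at least $w/10$. Since $s$ and $S$ are independent, there is an interval $V$ of length $r\beta$ such that the event $\mathcal C=\{s\in V\}$ satisfies
\begin{align}\label{eq:class}
\PP(\mathcal C)\geq w/10 .
\end{align}
Almost every $u$ played by the ring earns $1-w$, so $1-w=\PP(\text{the ring wins}\mid\mathcal C)$. We shall bound this conditional probability. The factor $w$ in \eqref{eq:class} will cancel the one in \eqref{eq:dev}. Below, $\PP_u$ denotes probability given ring bids $u$ whose sum lies in $V$.

\medskip\noindent\textbf{Step 2: a partition of the line.}
Take $X$ and $\nu$ from Lemma~\ref{lem:forecast}. Fix $s_0\in V$ and let $t_0=(s_0+X)/(r-1)$, so that $|t-t_0|<2\beta$ on $\mathcal C$. Using quantiles, choose two finite sets:
\begin{itemize}[itemsep=0pt]
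\item $Z_0$, with at most $C/\theta$ points, such that every interval disjoint from $Z_0$ contains $t_0$ with probability at most $\theta$;
\item $Z_1$, with at most $C\eps m$ points, such that every interval disjoint from $Z_1$ has $\nu$-mass at most $\theta/\eps$.
\end{itemize}
For each $z\in Z_0$, take a closed interval containing $[z-2\beta,z+2\beta]$, of length at most $5\beta$ and with endpoints in $\gamma\mathbb Z$. Let $U$ be the union of these intervals. Cut $\R$ at their endpoints and at the points $\gamma\lfloor z/\gamma\rfloor$ for $z\in Z_1\cap U$. Each cut point is assigned to the interval on its right.

Call an interval of this partition \emph{inner} if it lies in $U$, and \emph{outer} otherwise. There are at most $C\eps m$ inner intervals, with lengths between $\gamma$ and $5\beta$, and at most $C\eps\sqrt m$ outer ones. Every interval $J$ of the partition satisfies
\begin{align}\label{eq:cell}
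\PP_u(t\in J)\leq C\theta/\eps .
\end{align}
Indeed, the open $2\beta$-neighborhood of an outer interval is disjoint from $Z_0$. An inner interval $[z,z')$ meets $Z_1$ only within $[z,z+\gamma)$. We apply Lemma~\ref{lem:forecast}(a) to that part and Lemma~\ref{lem:forecast}(b) to the rest.

\medskip\noindent\textbf{Step 3: the threshold lies in $K$.}
Let $\mathcal J$ consist of the nonempty intersections of these intervals with $[-b,q_{2\delta})$ and with $(q_{1-\delta},a)$. Each keeps its label, inner or outer. The members of $\mathcal J$ cover all possible values of $t$ outside $K$, and Lemma~\ref{lem:piece} applies to each of them. Put $L_J=m\mu(J)/\eps$ for inner $J$, and $L_J=m\mu(J)/\eps+\log_2m$ for outer $J$. If $t\in J\in\mathcal J$, one of four cases occurs.
\begin{enumerate}
\item \emph{$J$ contains a ring bid.} At most $k$ members of $\mathcal J$ do so. By \eqref{eq:cell}, this case has $\PP_u$-probability at most $Ck\theta/\eps\leq C\eps$.

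\item \emph{$J$ contains no ring bid and $n_J\leq L_J$.} By Lemma~\ref{lem:piece} and \eqref{eq:class}, the probability of this case given $\mathcal C$ is at most
\[
\frac{10}m\sum_{J\in\mathcal J}(L_J+2)\leq\frac Cm\Big(\frac{\delta m}\eps+\eps m+\eps\sqrt m\,\log_2m\Big)\leq C\eps .
\]

\item \emph{$J$ is outer and $n_J>L_J$.} The variable $n_J$ is binomial and $L_J\geq6\,\EE n_J$. Chernoff's bound gives $\PP_u(n_J>L_J)\leq2^{-L_J}\leq1/m$. The sum over outer $J$ is at most $C\eps$.

\item \emph{$J$ is inner and $n_J>L_J$.} We may assume $\mu(J)>0$. The variable
\[
t'=\frac{s+X-Y_2}{r-2}=t+\frac{t-Y_2}{r-2}
\]
is independent of $Y_2$. If $t$ and $Y_2$ both lie in $J$, then $t'$ lies in the closed $10\gamma$-neighborhood $J^+$ of $J$. By Markov's inequality and exchangeability,
\[
\PP_u(t\in J,\ n_J>L_J)\leq\frac m{L_J}\,\PP_u(t\in J,\ Y_2\in J)\leq\eps\,\PP_u(t'\in J^+).
\]
The cut points of Step~2 lie in $\gamma\mathbb Z$, so each point belongs to a bounded number of the sets $J^+$. The sum over inner $J$ is therefore at most $C\eps$.
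\end{enumerate}
Thus $\PP(t\notin K\mid\mathcal C)\leq C\eps$. Since $T$ lies between $t$ and $Y_1$, and $\PP(Y_1\notin K\mid\mathcal C)\leq3\delta$,
\begin{align}\label{eq:core}
\PP(T\notin K\mid\mathcal C)\leq C\eps .
\end{align}

\medskip\noindent\textbf{Step 4: the first bid above the threshold is an outsider's.}
Let $\ell=\gamma/\eps^3$, so that $4\gamma\leq\ell\leq\beta$. Let $\mathcal H$ be the event that at least $\delta m/2$ outsiders bid in $[q_\delta,q_{2\delta}]$ and at least one bids in $[q_{1-\delta},a]$. Both intervals have mass at least $\delta$. By Chebyshev's inequality, $\PP(\mathcal H^c\mid\mathcal C)\leq C/(\delta m)\leq C\eps$. Define
\[
\mathcal D=\mathcal H\cap\{T\in K\}\cap\{\text{no bid lies in }[T,T+\ell]\}.
\]
On $\mathcal D$, some bid exceeds $T+\ell$, so $[T+\ell/2,T+\ell]\subset I\cap[q_\delta,q_\delta+2\beta]$. Suppose that an outsider raises his bid from $[q_\delta,q_{2\delta}]$ to a point of $[T+\ell/2,T+\ell]$. The threshold then rises by at most $2\beta/r\leq\ell/2$, and he wins outright. Sum \eqref{eq:dev} over the outsiders and integrate over $y\in I\cap[q_\delta,q_\delta+2\beta]$. This gives
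\[
2\beta w\geq\frac{\delta m}2\cdot\frac\ell2\,\PP(\mathcal D)\geq\frac\beta{16\,\eps}\,\PP(\mathcal D).
\]
By \eqref{eq:class}, $\PP(\mathcal D\mid\mathcal C)\leq320\,\eps$. Together with \eqref{eq:core}, this shows that, given $\mathcal C$, the interval $[T,T+\ell]$ contains a bid with probability at least $1-C\eps$.

Finally, condition on $u$ and $Y_1$. A given ring bid lies in $[T,T+\ell]$ only if $X$ lies in a fixed interval of length $r\ell=\beta/\eps^3$. By Lemma~\ref{lem:forecast}(a), the probability that some ring bid lies there is at most $Ck\theta/\eps^3=C\eps$. When $[T,T+\ell]$ contains a bid but no ring bid, the ring loses. Hence $\PP(\text{the ring wins}\mid\mathcal C)\leq C\eps$.
\end{proof}

Propositions~\ref{prop:exist}, \ref{prop:large} and \ref{prop:small} together give the main result.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $(E-A)/(B-A)$, with the following property. For all $k,m\geq1$ and $0\leq\eta\leq\eta_0$, in every symmetric equilibrium of $\Gamma_\eta(k,m)$,
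\[
1-C\,\frac{\sqrt N}k\;\leq\;\PP(\text{the ring wins})\;\leq\;C\Big(\frac k{\sqrt N}\Big)^{1/5}.
\]
In particular, along any sequence of symmetric equilibria, the ring's winning probability tends to $0$ if $k/\sqrt N\to0$, and to $1$ if $k/\sqrt N\to\infty$. Symmetric equilibria exist whenever $\eta>0$.
\end{theorem}

\begin{remark}
We do not claim that the exponent $1/5$ is optimal. Inequality \eqref{eq:best} does not use symmetry, so $w\leq Cm^{3/2}/k^2$ in every Nash equilibrium. Thus $k/N^{3/4}\to\infty$ ensures capture in all equilibria. We do not know whether $k/\sqrt N\to\infty$ suffices in the asymmetric ones.
\end{remark}

\end{document}
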